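# Talagrand's convex distance inequality for ϕ-mixing samples with a logarithmic mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove Marton's transportation inequality, and hence Talagrand's convex distance inequality, with a constant independent of the sample size, for every ϕ-mixing sequence in a Polish space that satisfies Ibragimov's condition $\sum_k\phi^{1/2}(2^k)<\infty$. Neither stationarity nor the Markov property is assumed. The known condition, due to Samson, is $\sum_k\phi^{1/2}(k)<\infty$. Thus the rate $\phi(n)=O((\log n)^{-a})$ suffices for $a>2$, and a non-stationary example shows that it does not suffice for $a=1/2$. If only $\phi(n)\to0$, the constant is at most $n^{o(1)}$. Exponential bounds for frequency polygons follow for every bin width.

**MSC:** 60E15; 60F10; 62G07

**Keywords:** concentration of measure; convex distance; transportation inequality; ϕ-mixing; frequency polygons

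## 1 Introduction

For a sequence $\{X_i,i\ge1\}$, put
$$\phi(k)=\sup_{s\ge1}\ \sup\big\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\sigma(X_i,i\le s),\ \mathbb P(A)>0,\ B\in\sigma(X_i,i\ge s+k)\big\}.\tag{1.1}$$
The sequence is ϕ-mixing when $\phi(k)\to0$. This notion goes back to Dobrushin [1].

For real observations, divide the line into bins of width $b_n$, and let $c(y)$ be the midpoint of the bin containing $y$. The frequency polygon (Scott [2]) interpolates the histogram linearly between midpoints:
$$\widehat f(x)=\frac1{nb_n}\sum_{i=1}^n\Big(1-\frac{|x-c(X_i)|}{b_n}\Big)_+ .\tag{1.2}$$
Huang and Xing [3] gave a Berry-Esséen bound for $\widehat f(x)$ under a polynomial ϕ-mixing rate. Behind such results lies the question of how far a ϕ-mixing sample can be used as if it were independent. The value $\widehat f(x)$ is a sum, and for sums the variance bound and the central limit theorem have long been available under
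$$\sum_{k\ge1}\phi^{1/2}(2^k)<\infty;\tag{1.3}$$
see Ibragimov [4] and Utev [5]. Most statistics, including the integrated error of $\widehat f$, are not sums.

For independent samples, a basic tool for nonlinear statistics is the convex distance inequality of Talagrand [6]. Marton [7] derived it from a transportation inequality and extended it to contracting Markov chains. Samson [8] extended it to ϕ-mixing sequences with $\sum_k\phi^{1/2}(k)<\infty$, the same condition as in the moment inequality on which [3] rests. The weaker bounded differences inequality is known when $\sum_k\phi(k)<\infty$; see Rio [9], Chazottes et al. [10] and Kontorovich and Ramanan [11]. Paulin [12] gave block versions. To our knowledge, neither inequality has been obtained for general ϕ-mixing sequences with non-summable coefficients and a constant independent of $n$.

We prove both under (1.3), which lowers the required rate from polynomial to logarithmic. We also show that some logarithmic rate is needed.

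The proof cuts the sample in two, leaves a gap, and averages over the position of the gap. This scheme is classical for variances [4, 5] and for spin systems (Cesi [13]). The difficulty is that a good coupling of the first part may alter that part with large probability, and any alteration changes the law of the whole second part. Lemmas 3.2 and 3.3 overcome this by rearranging the coupling at almost no cost.

Below, $C$ is a positive absolute constant whose value may change between occurrences. The results are stated in Section 2 and proved in Section 3.

## 2 Main result

We use the following assumptions.

(A1) The variables $X_1,\dots,X_n$ take values in a Polish space $S$, and $\mu$ is the law of $X=(X_1,\dots,X_n)$.

(A2) The integer $m\ge1$ satisfies $\phi(m)\le1/16$.

For probability measures $P,R$ on $S^n$, Marton's transportation cost is
$$d(P,R)=\inf\Big(\sum_{i=1}^n\mathbb E\big[\mathbb P(Y_i\ne Z_i\mid Y)^2\big]\Big)^{1/2},$$
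where the infimum is over all couplings of $Y\sim P$ and $Z\sim R$. It is not symmetric. Relative entropy is denoted by $H(\cdot\mid\cdot)$.

**Theorem 2.1** *Under* (A1) *and* (A2), *every probability measure $Q$ on $S^n$ satisfies*
$$\max\{d^2(Q,\mu),\,d^2(\mu,Q)\}\le K_nH(Q\mid\mu),\tag{2.1}$$
*where*
$$K_n=Cm\exp\Big\{C\sum_{k\ge1,\ 2^km\le n}\phi^{1/2}(2^km)\Big\}.\tag{2.2}$$
*In particular, $\sup_nK_n<\infty$ under* (1.3), *and $K_n=n^{o(1)}$ for every ϕ-mixing sequence.*

The convex distance from $x\in S^n$ to $A\subset S^n$ is
$$d_T(x,A)=\sup_{a_i\ge0,\ \sum a_i^2\le1}\ \inf_{y\in A}\ \sum_{i=1}^na_iI(x_i\ne y_i).$$

**Corollary 2.1** *Assume* (A1) *and* (A2), *and let $t>0$.*

(i) *If $A,B$ are Borel sets and $d_T(x,A)\ge t$ for all $x\in B$, then*
$$\mu(A)\mu(B)\le\exp\{-t^2/(2K_n)\}.\tag{2.3}$$

(ii) *Let $F$ be bounded and measurable. Suppose that there are measurable $a_i\ge0$ and constants $\sigma,\lambda\ge0$ such that, for all $x,y$,*
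$$F(x)-F(y)\le\sum_ia_i(x)I(x_i\ne y_i),\qquad\sum_ia_i^2(x)\le\sigma^2+\lambda F(x).$$
*Then, with $V=\sigma^2+\lambda\mathbb EF(X)$,*
$$\mathbb P(F(X)\ge\mathbb EF(X)+t)\le\exp\Big\{-\frac{t^2}{K_n(V+\lambda t)}\Big\},\qquad\mathbb P(F(X)\le\mathbb EF(X)-t)\le\exp\Big\{-\frac{t^2}{K_nV}\Big\}.$$

With $\lambda=0$, part (ii) covers functions with bounded differences $c_i$, for which $\sigma^2=\sum c_i^2$. It also covers convex $\sigma$-Lipschitz functions of $[0,1]$-valued observations. With $\sigma=0$, it covers suprema $\sup_g\sum_ig(X_i)$ over countable classes of functions with values in $[0,\lambda]$.

**Corollary 2.2** *Assume* (A1) *and* (A2) *with $S=\mathbb R$. Let $f$ be any density, $b_n>0$ any bin width, and $D$ a compact interval, possibly a point. Put $L_n=\int|\widehat f-f|$ and $W_n=\sup_D\widehat f$. Then, for $t>0$,*
$$\mathbb P(|L_n-\mathbb EL_n|\ge t)\le2e^{-nt^2/(4K_n)},\qquad\mathbb P(|W_n-\mathbb EW_n|\ge t)\le2\exp\Big\{-\frac{nb_nt^2}{K_n(\mathbb EW_n+t)}\Big\}.$$

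For independent samples, inequalities of the first kind are due to Devroye [14]. The next result shows that the mixing rate cannot be dropped.

**Theorem 2.2** *There is a non-stationary sequence of symmetric $\pm1$-valued random variables with $\phi(k)=O((\log k)^{-1/2})$ for which* (2.3), *and hence* (2.1), *does not hold with any constant independent of $n$ in place of $K_n$.*

**Remark 2.1** For a Markov chain, (A2) gives $\phi(jm)\le8^{-j}$, so $K_n\le Cm$. This recovers the known dependence on the mixing time [12]. For the rates $(\log k)^{-a}$, our results do not decide the range $1/2<a\le2$.

## 3 Proof

In Lemmas 3.1–3.5 the space $S$ is finite. For $x,y\in S^n$, let
$$e(x,y)=\big(I(x_i\ne y_i)\big)_{i\le n}.$$
Inequalities between vectors are coordinatewise, so $e(x,z)\le e(x,y)+e(y,z)$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_P^2=\sum_xP(x)|v(x)|^2$, and $\mathrm{TV}(P,R)=\max_A|P(A)-R(A)|$.

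A *flow from $P$ to $R$* is a function $\omega(x,y)\ge0$ whose marginals $\omega^+(x)=\sum_y\omega(x,y)$ and $\omega^-(y)=\sum_x\omega(x,y)$ satisfy
$$\omega^+\le P,\qquad\omega^+-\omega^-=P-R.$$
Then also $\omega^-\le R$. The *activity* $\alpha$ and the *field* $v$ of the flow, and the *excess* $h$ of $P$ over $R$, are
$$\alpha(x)=\frac{\omega^+(x)}{P(x)},\qquad v(x)=\frac1{P(x)}\sum_y\omega(x,y)e(x,y),\qquad h(x)=\Big(1-\frac{R(x)}{P(x)}\Big)_+ .$$
Quotients by $P(x)$ are taken to be zero where $P(x)=0$.

Every coupling is a flow. Every flow becomes a coupling with the same field when the mass $P-\omega^+$ is added on the diagonal. Hence $d(P,R)$ is the least value of $\|v\|_P$ over all flows.

The first lemma collects standard facts; compare [7, 8].

**Lemma 3.1**

(a) *If couplings of $(P,P')$ and $(P',R)$ have fields $v$ and $v'$, then some coupling of $(P,R)$ has field at most $v+\tilde v$, where $\tilde v\ge0$ and $\|\tilde v_i\|_P\le\|v_i'\|_{P'}$ for each coordinate $i$. In particular, $d$ satisfies the triangle inequality.*

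(b) *The function $d^2$ is jointly convex.*

(c) *We have $d(P,R)\le\sqrt n\,\|h\|_P$ and*
$$\|h\|_P^2\le\min\{\mathrm{TV}(P,R),\,4H(P\mid R),\,4H(R\mid P)\}.$$

*Proof* For (a), join the couplings into a Markov chain $(Y,Y',Z)$, put $\tilde v(Y)=\mathbb E[v'(Y')\mid Y]$, and use Jensen's inequality. For (b), mix optimal couplings and use Jensen's inequality again.

The first bound in (c) comes from the maximal coupling. Next, $h^2\le h$ and $\sum Ph=\mathrm{TV}(P,R)$. Finally, $(1-r)_+\le2|1-\sqrt r|$, and $\sum(\sqrt P-\sqrt R)^2$ is bounded by either relative entropy. □

The next lemma replaces frequent short moves by rare long ones.

**Lemma 3.2** *Let $\omega$ be a flow from $P$ to $R$ with activity $\alpha$ and field $v$. Let $u\ge0$ be a function, positive on $\{\alpha>0\}$, with $|v|\le\alpha u$, and let $\ell>0$. There is a finite measure $\Pi$ on finite paths $(x_0,\dots,x_J)$, $J\ge1$, with the following properties.*

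(a) $\omega(x,y)=\int\#\{j:(x_{j-1},x_j)=(x,y)\}\,d\Pi$.

(b) *The function $\omega'(x,y)=\Pi(x_0=x,x_J=y)$ is a flow from $P$ to $R$, and its activity and field satisfy*
$$|v'|\le\alpha'(u+\ell)=\alpha u+\ell h.$$

(c) *If $u\ge\varepsilon\ell$ for some $0<\varepsilon\le1$, then*
$$\Big|\frac1{P(x)}\int_{\{x_0=x\}}J\,e(x_0,x_J)\,d\Pi\Big|\le\frac3\varepsilon(\alpha u+\ell h)(x).$$

*Proof* Put
$$\nu=\frac{\ell}{\ell+u}\min(\omega^+,\omega^-),\qquad p(x,y)=\frac{\omega(x,y)}{\omega^+(x)},\qquad c(y)=\frac{\nu(y)}{\omega^-(y)},$$
with $0/0=0$. Start a walk with initial measure $\omega^+-\nu$ and take a step according to $p$. After each arrival at a point $y$, take another step with probability $c(y)$, and stop otherwise. We have $\max c<1$, so the walk stops. Let $\Pi$ be the resulting measure on paths.

The expected numbers $o(y)$ of departures form the unique solution of
$$o(y)=\omega^+(y)-\nu(y)+c(y)\sum_xo(x)p(x,y).$$
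Since $\omega^+$ is a solution, (a) follows. Telescoping along paths shows that $\omega'$ is a flow from $P$ to $R$. As $\min(\omega^+,\omega^-)=\omega^+-Ph$, its activity is
$$\alpha'=\frac{\omega^+-\nu}{P}=\frac{\alpha u+\ell h}{u+\ell}.$$

Let $\mathbb E_x$ refer to a walk departing from $x$, where $\omega^+(x)>0$, and put $\Sigma=\sum_{j=1}^Je(x_{j-1},x_j)$. By hypothesis, $|\sum_yp(x,y)e(x,y)|\le u(x)$. Therefore
$$|\mathbb E_x\Sigma|\le L(x):=\mathbb E_x\sum_{0\le j<J}u(x_j).$$
The function $L$ solves $L=u+p(cL)$. Since $c(u+\ell)\le\ell$, iteration of this equation from zero gives $L\le u+\ell$. As $e(x_0,x_J)\le\Sigma$, this proves (b).

Under the hypothesis of (c), we have $c\le1/(1+\varepsilon)$. So the expected number of further steps after any arrival is at most $1/\varepsilon$. Separate the first step by writing $J=1+J'$ and $\Sigma=e(x_0,x_1)+\Sigma'$. Then
$$J\Sigma=(1+J')e(x_0,x_1)+\Sigma'+J'\Sigma'.$$
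Thus the finite function $W(x)=|\mathbb E_x(J\Sigma)|$ satisfies
$$W\le(1+\varepsilon^{-1})u+\ell+p(cW)\le3u/\varepsilon+p(cW).$$
Iterating gives $W\le3L/\varepsilon\le3(u+\ell)/\varepsilon$. Multiplication by $\alpha'$ proves (c). □

Lemma 3.2 applies to any coupling with the choice $u=|v|$. One first removes the mass $\omega(x,x)$ at the points where $v(x)=0$, and then $\alpha u=|v|$.

For a kernel $(M_x)$, write $P\otimes M$ for the measure $P(x)M_x(z)$. The following lemma is the main step. It transports a first block while respecting a weakly dependent second block.

**Lemma 3.3** *Let $P,R$ be probability measures on $S^{n_1}$. For $x$ in the union of their supports, let $M_x$ be a probability measure on $S^{n_2}$. Suppose that $0<\varepsilon\le1$, $\ell>0$, $\theta\ge0$, and*
$$d(P,R)\le\ell\theta,\qquad\|h\|_P\le2\theta,\qquad\mathrm{TV}(M_x,M_y)\le\varepsilon^2,\qquad d(M_x,M_y)\le17\varepsilon\ell$$
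*for all $x,y$. Then there is a flow from $P\otimes M$ to $R\otimes M$ whose field $(w_1,w_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and activity $\beta$ satisfy*
$$\|w_1\|\le(1+C\varepsilon)\ell\theta,\qquad\|w_2\|\le C\varepsilon\ell\theta,\qquad\|\beta\|\le3\theta/\varepsilon,\tag{3.1}$$
*with norms in $L^2(P\otimes M)$.*

*Proof* Let $v$ be the field of an optimal coupling of $(P,R)$. Put
$$u_1=|v|+\varepsilon\ell,\qquad U_1=|v|+\varepsilon\ell h,\qquad U_2=U_1+\ell h.$$
Then
$$\|U_1\|_P\le(1+2\varepsilon)\ell\theta,\qquad\|U_2\|_P\le5\ell\theta.\tag{3.2}$$
Apply Lemma 3.2 to this coupling, with $\varepsilon\ell$ in place of $\ell$. We obtain a flow $\omega_1$ whose activity and field satisfy
$$|v_1|\le\alpha_1u_1=U_1,\qquad\alpha_1\le U_1/(\varepsilon\ell).\tag{3.3}$$
Apply the lemma again, now to $\omega_1$, $u_1$ and $\ell$. This decomposes $\omega_1$ into a path measure $\Pi$. The activity and field of its endpoint flow satisfy
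$$|v_2|\le U_2,\qquad\alpha_2\le U_2/\ell.\tag{3.4}$$

For each pair $x,y$, apply the lemma with parameter $\ell$ to an optimal coupling of $(M_x,M_y)$. The excess has norm at most $\varepsilon$ by Lemma 3.1(c). So the resulting flow has a field $v_{xy}$ with $\|v_{xy}\|_{M_x}\le18\varepsilon\ell$, and its total mass is at most $18\varepsilon$. Completing it on the diagonal gives a coupling $q_{xy}$ with field $v_{xy}$ and $\sum_zq_{xy}(z,z)\ge1-18\varepsilon$.

For a path $\gamma=(x_0,\dots,x_J)$, define
$$N_\gamma(z)=\min\{q_{x_0x_J}(z,z),M_{x_1}(z),\dots,M_{x_{J-1}}(z)\}.$$
Since $q_{x_0x_J}(z,z)\le M_{x_0}(z)$, we have $N_\gamma\le M_{x_j}$ for all $j<J$, and
$$q_{x_0x_J}(z,z)-N_\gamma(z)\le\sum_{0<j<J}(M_{x_0}(z)-M_{x_j}(z))_+ .$$
Consequently,
$$1-\sum_zN_\gamma(z)\le18\varepsilon+J\varepsilon^2.\tag{3.5}$$

Associate two kinds of moves with $\gamma$:

- mass $N_\gamma(z)$ goes from $(x_{j-1},z)$ to $(x_j,z)$, for each $1\le j\le J$;
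- mass $q_{x_0x_J}(z,z')-N_\gamma(z)I(z=z')$ goes directly from $(x_0,z)$ to $(x_J,z')$.

Their outgoing mass minus their incoming mass is $\delta_{x_0}\otimes M_{x_0}-\delta_{x_J}\otimes M_{x_J}$. Each departure of $\gamma$ from $x$ takes at most $M_x(z)$ out of $(x,z)$. Integrating over $\Pi$ and using Lemma 3.2(a), we therefore obtain a flow from $P\otimes M$ to $R\otimes M$ with $\beta(x,z)\le\alpha_1(x)\le1$. The bound on $\beta$ follows from (3.2) and (3.3).

Only the direct moves change $z$, so
$$w_2(x,z)=\frac1{P(x)}\int_{\{x_0=x\}}v_{xx_J}(z)\,d\Pi.$$
Minkowski's inequality and (3.4) give $\|w_2(x,\cdot)\|_{M_x}\le18\varepsilon\ell\alpha_2(x)\le18\varepsilon U_2(x)$. This proves the bound on $w_2$.

For $M_x(z)>0$, we have $w_1(x,z)\le v_1(x)+r(x,z)$, where
$$r(x,z)=\frac1{P(x)}\int_{\{x_0=x\}}\Big(1-\frac{N_\gamma(z)}{M_x(z)}\Big)e(x_0,x_J)\,d\Pi.$$
Clearly $0\le r(x,z)\le v_2(x)$. By (3.4), (3.5) and Lemma 3.2(c), the mean $\bar r(x)=\sum_zM_x(z)r(x,z)$ satisfies $|\bar r|\le21\varepsilon U_2$. Hence
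$$\sum_zM_x(z)|w_1(x,z)|^2\le|v_1(x)|^2+\langle2v_1(x)+v_2(x),\bar r(x)\rangle\le U_1^2(x)+63\varepsilon U_2^2(x).$$
Together with (3.2), this proves the bound on $w_1$. □

We now use the mixing assumption. Put $\eta(g)=\min\{1,2\phi(g)\}$, so that $\eta(m)\le1/8$. Let $\mathcal M$ be the class of laws on finite powers of $S$ with the following property: for all $s,g\ge1$, the conditional laws of the coordinates from $s+g$ onward, given any two prefixes of length $s$, are within $\eta(g)$ in total variation. Prefixes are always assumed to have positive probability.

The law of $X$ belongs to $\mathcal M$. The class is preserved by conditioning on a prefix and by deleting final coordinates. It is also preserved by deleting initial coordinates, since the new conditional laws are mixtures of the old ones.

For real $t\ge1$, let $T(t)$ be the least number that is at least $\sqrt m$ and satisfies
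$$\max\{d(Q,\mu),d(\mu,Q)\}\le T(t)\sqrt{H(Q\mid\mu)}$$
for all $\mu\in\mathcal M$ with at most $t$ coordinates and all $Q$. Lemma 3.1(c) gives
$$T(t)\le\max\{\sqrt m,2\sqrt t\}.\tag{3.6}$$

**Lemma 3.4** *Let $\mu\in\mathcal M$ have $n$ coordinates, let $s+g\le n$, and let $\ell\ge T(n-s)$. Let $M_x$ be the conditional law of the coordinates $s+g,\dots,n$, given a prefix $x$ of length $s$. Then*
$$d(M_x,M_y)\le17\sqrt{\eta(g)}\,\ell.$$

*Proof* For every $g\ge1$, let $D(g)$ be the maximum of this cost over all pairs of prefixes of any common length at least $s$. The cost is zero when no coordinates remain. Coupling all but the first $m-1$ coordinates optimally, and then filling these in from their conditional laws, gives
$$D(1)\le\sqrt m+D(m).\tag{3.7}$$

Let $\nu,\nu'$ be a pair of laws occurring in $D(g)$. Renumber their coordinates as $1,\dots,N$, and write $\eta=\eta(g)$. Their relative entropy may be infinite, so we construct an intermediate law $\tilde\nu$. Put
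$$\tau(z)=\min\{j:\nu(z_{\le j})>2\nu'(z_{\le j})\},$$
with $\min\emptyset=\infty$. Since $\nu'(\tau<\infty)\le\nu(\tau<\infty)/2$ and $\mathrm{TV}(\nu,\nu')\le\eta$, we have $\nu(\tau<\infty)\le2\eta$.

Draw $z$ from $\nu$. If $\tau=\infty$, leave it unchanged. If $\tau=j$, keep $z_{<j}$ and draw a new value $z_j'$ from $\nu'(\cdot\mid z_{<j})$, independently of $z_{\ge j}$. Then move $z_{>j}$ by an optimal coupling of $\nu(\cdot\mid z_{\le j})$ and $\nu'(\cdot\mid z_{<j},z_j')$. Let $\tilde\nu$ be the law of the result.

The last two conditional laws are mixtures of conditional laws of $\mu$ given complete prefixes. By Lemma 3.1(b), their cost is at most $D(1)$. Thus Jensen's inequality gives
$$d^2(\nu,\tilde\nu)\le2\eta\,(1+D(1)^2).\tag{3.8}$$

Define
$$Y_j(z)=\frac{\nu(z_{\le j})I(\tau>j)}{\nu'(z_{\le j})}\in[0,2],\qquad A_j(z)=\frac{\nu(z_{<j},\,\tau=j)}{\nu'(z_{<j})},\qquad A=\sum_{j=1}^NA_j,$$
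with $Y_0=1$. The numerator of $A_j$ is the $\nu$-probability of starting with $z_{<j}$ and having $\tau=j$, so $A_j$ depends only on $z_{<j}$. By construction, $d\tilde\nu/d\nu'=Y_N+A$.

Let $\mathbb E'$ denote expectation under $\nu'$. We have $A_j=Y_{j-1}-\mathbb E'[Y_j\mid z_{<j}]$, and so $\mathbb E'[\sum_{i\ge j}A_i\mid z_{<j}]\le2$. The usual energy estimate gives
$$\mathbb E'A^2\le2\sum_j\mathbb E'\Big[A_j\sum_{i\ge j}A_i\Big]\le4\mathbb E'A=4\nu(\tau<\infty)\le8\eta.$$
Also,
$$\mathbb E'(Y_N-1)^2\le\mathbb E'|Y_N-1|\le2\mathrm{TV}(\nu,\nu')+\nu(\tau<\infty)\le4\eta.$$
Therefore $H(\tilde\nu\mid\nu')\le\mathbb E'(Y_N+A-1)^2\le24\eta$. Since $\nu'\in\mathcal M$ has at most $n-s$ coordinates, $d(\tilde\nu,\nu')\le5\sqrt\eta\,\ell$. With (3.8), we obtain
$$D(g)\le\sqrt{2\eta(g)}\,(1+D(1))+5\sqrt{\eta(g)}\,\ell.\tag{3.9}$$

Take $g=m$ and use (3.7). Since $D(1)$ is finite, this gives $D(1)\le2\sqrt m+1+4\ell\le7\ell$. Substitution in (3.9) proves the lemma, because $8\sqrt2+5<17$. □

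**Lemma 3.5** *Let $k\ge1$ and $16^km\le t<16^{k+1}m$. Put $\varepsilon_k=\max\{\eta^{1/2}(2^km),2^{-k/2}\}$. Then*
$$T(t)\le(1+C\varepsilon_k)\,T(3t/4).$$

*Proof* Write $\varepsilon=\varepsilon_k$, $g=2^km$ and $\ell=T(3t/4)$. It suffices to consider $\mu\in\mathcal M$ with $3t/4<n\le t$ coordinates, and $Q$ with $H=H(Q\mid\mu)<\infty$. Let $\mathcal S$ be the set of multiples of $g$ in $[t/4,t/2]$. Then $\#\mathcal S\ge8^{k-1}$, and each $s\in\mathcal S$ satisfies
$$s\le3t/4,\qquad n-s\le3t/4,\qquad s+g<n.$$

Fix $s\in\mathcal S$. Let $Q_1,\mu_1$ be the marginals on the first $s$ coordinates, and let $Q^*$ have first marginal $Q_1$ and conditional laws $\mu(\cdot\mid x)$. The chain rule gives $H=\theta_1^2+\theta_2^2$, where
$$\theta_1^2=H(Q_1\mid\mu_1),\qquad\theta_2^2=\sum_xQ_1(x)H\big(Q(\cdot\mid x)\mid\mu(\cdot\mid x)\big).$$

First consider $Q$ and $Q^*$, in either order. Keep $x$ fixed and couple the conditional laws optimally. The resulting field vanishes on the first $s$ coordinates and has norm at most $\ell\theta_2$.

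Next consider $Q^*$ and $\mu$, in either order. Omit for a moment the gap $G_s=\{s+1,\dots,s+g-1\}$. Take $(P,R)=(Q_1,\mu_1)$ or $(\mu_1,Q_1)$, and take $M_x$ as in Lemma 3.4. The definition of $\ell$ and Lemmas 3.1(c) and 3.4 verify the hypotheses of Lemma 3.3 with $\theta=\theta_1$. We obtain a flow satisfying (3.1).

Now restore the gap. Whenever the flow carries mass to $(y,z')$, redraw the gap coordinates from $\mu(\cdot\mid y,z')$. Leave all other mass unchanged. This couples the full laws, and the field on each gap coordinate is at most $\beta$.

Compose the two couplings by Lemma 3.1(a). For either ordered pair $(Q,\mu)$ or $(\mu,Q)$, we get a coupling whose field is at most $v^s+r^s$. Here $r^s$ vanishes outside $G_s$, and
$$\|v^s\|^2\le(1+C\varepsilon)^2\ell^2\theta_1^2+(\ell\theta_2+C\varepsilon\ell\theta_1)^2,\qquad\|r^s\|\le3\sqrt{gH}/\varepsilon.$$
The norms are taken under the first measure of the pair. In particular, $\|v^s\|\le(1+C\varepsilon)\ell\sqrt H$.

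Average these couplings over $s\in\mathcal S$. They have the same marginals, so their fields are averaged too. The gaps are disjoint, so the average of the $r^s$ has norm at most
$$\frac{3\sqrt{gH}}{\varepsilon\sqrt{\#\mathcal S}}\le\frac{C2^{-k}\sqrt{mH}}{\varepsilon}\le C\varepsilon\ell\sqrt H.$$
The averaged field therefore has norm at most $(1+C\varepsilon)\ell\sqrt H$. □

We can now prove the results of Section 2.

*Proof of Theorem 2.1* First let $S$ be finite. Apply Lemma 3.5 at $t=n,(3/4)n,(3/4)^2n,\dots$ until $t<16m$, and then use (3.6). Each $k$ occurs at most ten times. Hence
$$T(n)\le8\sqrt m\exp\Big\{C\sum_{k\ge1,\ 16^km\le n}\varepsilon_k\Big\},$$
which gives (2.1) and (2.2).

A general Polish space is Borel isomorphic to a Borel subset of $\{0,1\}^{\mathbb N}$, so we may take $S=\{0,1\}^{\mathbb N}$. Let $(P,R)$ be $(Q,\mu)$ or $(\mu,Q)$, with $H(Q\mid\mu)<\infty$. Keeping only the first $r$ digits of each coordinate increases neither $\phi$ nor relative entropy. Take the coupling given by the finite case, and lift it to a coupling $\pi_r$ of $(P,R)$ by sampling independently within the two cells.

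For $l\le r$ and continuous $a:S^n\to[0,\infty)^n$, the Cauchy–Schwarz inequality gives
$$\int\sum_ia_i(x)\,I(x_i,y_i\text{ differ in their first }l\text{ digits})\,d\pi_r\le\sqrt{K_nH(Q\mid\mu)}\,\|a\|_{L^2(P)}.$$
By compactness, a subsequence of $(\pi_r)$ converges weakly to a coupling $\pi$ of $(P,R)$. The integrand is continuous, so the inequality holds for $\pi$. Letting $l\to\infty$ replaces the indicator by $I(x_i\ne y_i)$. Finally, let $a$ approximate the field of $\pi$ in $L^2(P)$. This proves (2.1).

The last assertions follow from (2.2) and the monotonicity of $\phi$. □

*Proof of Corollary 2.1* We use Marton's argument [7]; see also [8]. For (i), we may assume that $\mu(A)\mu(B)>0$. Every coupling of $\mu(\cdot\mid B)$ with $\mu(\cdot\mid A)$ has a field with $|v(x)|\ge d_T(x,A)\ge t$ almost surely. The triangle inequality holds on Polish spaces by the same proof as before. Thus
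$$t\le\sqrt{K_n\log(1/\mu(B))}+\sqrt{K_n\log(1/\mu(A))},$$
which implies (2.3).

For (ii), the Cauchy–Schwarz inequality gives
$$\int F\,dP-\int F\,dR\le d(P,R)\Big(\sigma^2+\lambda\int F\,dP\Big)^{1/2}.$$
Suppose that $B=\{F\ge\mathbb EF(X)+t\}$ has positive measure. Take $P=\mu(\cdot\mid B)$ and $R=\mu$. The left side is then a number $\Delta\ge t$, and
$$K_n\log\frac1{\mu(B)}\ge\frac{\Delta^2}{V+\lambda\Delta}\ge\frac{t^2}{V+\lambda t}.$$
For the lower tail, take $P=\mu$ and $R=\mu(\cdot\mid F\le\mathbb EF(X)-t)$. □

*Proof of Corollary 2.2* Changing one observation changes $L_n$ by at most $2/n$. So Corollary 2.1(ii) applies with $\sigma^2=4/n$ and $\lambda=0$.

Next, let $F(x)=\max_g\sum_ig(x_i)$ over a finite class of functions with values in $[0,\lambda]$. Choose a maximizer $g_x$ and put $a_i(x)=g_x(x_i)$. The hypotheses of Corollary 2.1(ii) then hold with $\sigma=0$, and the bounds extend to countable classes by monotone convergence. By (1.2) and continuity, $W_n$ is such a supremum with $\lambda=1/(nb_n)$. □

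*Proof of Theorem 2.2* Write $S_D=\sum_{i\in D}X_i$ and $\delta_k=1/(8(k+1))$. For $k\ge0$, let $L_{k,i}$ and $R_{k,i}$ be the left and right halves of the interval of the form $(j2^{k+1},(j+1)2^{k+1}]$ that contains $i$. Define the sequence by
$$\mathbb P(X_i=1\mid X_1,\dots,X_{i-1})=\frac{1+r_i}2,\qquad r_i=\sum_{k\ge0}\delta_k2^{-k/2}I(i\in R_{k,i})\operatorname{sgn}S_{L_{k,i}},$$
with $\operatorname{sgn}0=0$. Note that $|r_i|\le1/2$.

To estimate $\phi(g)$, let $2^j\le g<2^{j+1}$. Given $s$, choose a multiple $s'$ of $2^j$ in $[s,s+g)$. Compare two prefixes of length $s'$ followed by the same continuation. Their drifts $r_i,r_i'$ for $i>s'$ can differ only through dyadic intervals containing both $s'$ and $s'+1$. There is no such interval for $k<j$, and at most one for each $k\ge j$. Hence
$$\sum_{i>s'}(r_i-r_i')^2\le4\sum_{k,l\ge j}\delta_k\delta_l2^{-|k-l|/2}\le\frac C{j+1}.$$
By the chain rule, the relative entropy of the two conditional futures is at most $C/(j+1)$. Both probabilities in (1.1) are mixtures over prefixes of length $s'$. Pinsker's inequality therefore gives $\phi(g)\le C(j+1)^{-1/2}$.

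The law of the sequence is invariant under a global change of sign. Each $r_i$ is increasing in the earlier variables, so the sequence can be realized as an increasing function of independent uniform variables. By Harris's inequality, bounded increasing functions of the sequence have nonnegative covariance. Thus $\mathbb ES_D^2\ge\#D$. Also, for the halves $L,R$ of a dyadic interval of length $2^{k+1}$,
$$\mathbb E(S_LS_R)=\sum_{i\in R}\mathbb E(S_Lr_i)\ge\delta_k2^{k/2}\,\mathbb E|S_L|.\tag{3.10}$$

Suppose that (2.3) held for all $n$ with a fixed constant $K$. Taking $A=\{S_D\le0\}$ and $B=\{S_D\ge t\}$ would give
$$\mathbb P(S_D\ge t)\le2\exp\{-t^2/(8K\#D)\}.$$
By symmetry, $\mathbb ES_D^4\le CK^2(\#D)^2$. Hölder's inequality then gives $\mathbb E|S_D|\ge c\sqrt{\#D}$ for some $c=c(K)>0$.

Let $V_k$ be the infimum of $2^{-k}\mathbb ES_D^2$ over dyadic intervals $D$ of length $2^k$. By (3.10), $V_{k+1}\ge V_k+c\delta_k$, so $V_k\to\infty$. This contradicts the fourth moment bound. □
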